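# Which Norm Should a Greedy Ordering Use? Tight Ratios for Multi-Dimensional Sequencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with one component on each of $m$ machines are to be sequenced to minimize total completion time. The $q$-norm greedy strategy appends the job that minimizes the $q$-norm of the machine loads, and is known to be $m$-approximate for every $q$. We ask which $q$ should be used. We show that the worst-case ratio is $\Theta(\min\{\sqrt m,\ q\,m^{1/(q+1)}/\ln(q+1)\})$, uniformly in $q$ and $m$. The customary choices $q=1$ and $q=\infty$ both give $\Theta(\sqrt m)$, whereas $q=\ln m$ gives $\Theta(\ln m/\ln\ln m)$. Up to a constant, no deterministic rule that scores a job from its own data and the jobs already scheduled does better. We also show that sorting by any $q$-norm, or by any convex combination of the sum-norm and the max-norm, has ratio exactly $(1+\sqrt{4m-3})/2$. For arbitrarily correlated random processing times, sorting by expected total work attains this same ratio against the best fixed order. This is optimal among deterministic algorithms that know only the distributions of the individual jobs.

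## 1 Problem Description

A product is assembled from components that are made in parallel on dedicated machines, and it is ready when its last component is ready. Each job is thus a vector of processing times. Sequencing such jobs to minimize total completion time is called vector job scheduling, customer order scheduling, or the concurrent open shop problem. There is a primal-dual 2-approximate algorithm (Mastrolilli et al., 2010), and any smaller constant is NP-hard to achieve (Sachdeva and Saket, 2013).

The greedy heuristics for the problem are less well understood. Sorting by total work, sorting by largest component, and choosing the job that can finish earliest all have guarantee $m$ (Leung et al., 2005; Wang and Cheng, 2007). For two machines, a heuristic of (Ahmadi et al., 2005) has guarantee $(1+\sqrt5)/2$. A rule of the earliest-finish type proposed for data centres has no constant guarantee (Murray et al., 2016).

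The report (Patkar et al., 2005) places these heuristics in three families: the $q$-norm greedy orderings, their static variants, and the combination-norm orderings. It gives the guarantee $m$ for every member and reports examples with ratio $\sqrt m$. It also proposes the analysis of the combination-norm as a problem. For random processing times it gives the guarantee $m$ for a greedy strategy, and $2m$ for an LP based strategy that uses only the means.

A common guarantee leaves open whether the choice of norm matters. We determine the ratio of every member of the three families, up to absolute constants for the first and exactly for the other two. In a static ordering the norm makes no difference. In a greedy ordering the two extreme norms are the worst, up to constants, and an intermediate norm is exponentially better. These results concern the heuristics and do not improve the factor 2 for the problem itself.

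The closest recent result we know is (Blue et al., 2026). It closes a similar gap between $\sqrt m$ and $m$ for Dominant Resource Fairness, a processor-sharing policy. An exponent $1/(q+1)$ occurs there too, but its $q$ belongs to the objective, while ours belongs to the algorithm.

We use several known ideas. These are the inequalities of (Queyranne, 1993), the $q$-th power potential of (Awerbuch et al., 1995), and the comparison of quantiles in (Feige et al., 2004). Section 2.2 uses the priority model of (Borodin et al., 2003), with an example in the spirit of the lower bounds for online vector scheduling (Im et al., 2015).

### 1.1 Problem definition

*INDICES*

- $n$ = number of jobs, indexed by $i,j,l$.
- $m\ge2$ = number of machines, indexed by $k$.

*DATA*

- $J_i=(p_i^1,\dots,p_i^m)$ = processing times of job $i$, a nonzero nonnegative vector.

*VARIABLES*

- $\Pi$ = a permutation of the jobs, followed by every machine.

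*OBJECTIVE*

- Minimize $\sum_{i=1}^n\|J_{\Pi_1}+\dots+J_{\Pi_i}\|_\infty$. The $i$-th term is the completion time of job $\Pi_i$.

Some authors let a job ignore the machines on which it has no work. In the deterministic problem this leaves the optimum unchanged, as one sees by reordering the jobs by completion time. Our deterministic upper bounds therefore hold under that convention too. So do the lower bounds, once a small positive amount is added to every component in the examples.

### 1.2 Terms

The *ratio* of a strategy is the supremum of its cost divided by the optimal cost, over all instances with $m$ machines and all ways of breaking ties.

A *$q$-norm greedy ordering*, $1\le q\le\infty$, repeatedly appends an unscheduled job $l$ that minimizes $\|X+J_l\|_q$, where $X$ is the sum of the scheduled jobs. A *static ordering* sorts the jobs by a fixed function of $J_l$. The *combination-norm* is $\alpha\|J_l\|_1+(1-\alpha)\|J_l\|_\infty$, with $0\le\alpha\le1$.

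When analyzing a strategy, we number the jobs in the order it produces and put

$$X_i=J_1+\dots+J_i,\qquad C_i=\|X_i\|_\infty,\qquad r_i=n-i+1,\qquad \mathrm{ALG}=\sum_iC_i .$$

Any sequence with $z_0=0$ satisfies $\sum_iz_i=\sum_ir_i(z_i-z_{i-1})$.

Let $c_i$ be the completion time of job $i$ in a fixed optimal schedule. We write $c(B)=\sum_{i\in B}c_i$ and $\mathrm{OPT}=\sum_ic_i$. The unit vectors are $e_1,\dots,e_m$, and their sum is $\mathbf 1$.

*Claim.* For every machine $k$, every $t\ge0$, every set $B$ of jobs and all numbers $0\le x_i\le p_i^k$,

$$\sum_{i:\,c_i\le t}p_i^k\le t, \tag{1}$$

$$2\sum_{i\in B}x_ic_i\ \ge\ \Big(\sum_{i\in B}x_i\Big)^2+\sum_{i\in B}x_ip_i^k. \tag{2}$$

*Proof.* Inequality (1) holds because these jobs are finished by time $t$. For (2), which is a form of Queyranne's inequality, list $B$ in the optimal order. Then $c_i\ge p_i^k+\sum_{l\text{ before }i}x_l$. Multiply by $2x_i$, add over $B$, and use $x_i^2\le x_ip_i^k$. ∎

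## 2 Tight ratios for the deterministic problem

### 2.1 Analysis of the q-norm greedy ordering

Let $\Phi_i=\|X_i\|_q$, and define

$$g(q,m)=\frac{q}{\ln(q+1)}\,m^{1/(q+1)},\qquad g(\infty,m)=\infty .$$

We first bound the ratio by $O(g)$, then by $O(\sqrt m)$, and finally give matching examples.

**Growth of the norm.** Let $q<\infty$ and $0<\varepsilon<1$. Let $T_i$ be the $\lceil(1-\varepsilon)r_i\rceil$-th largest of $c_1,\dots,c_n$, so that $T_i$ is nondecreasing in $i$. Let $b(t)$ be the number of jobs with $c_l>t$. Since $T_i>t$ implies $r_i\le b(t)/(1-\varepsilon)$, integration over $t$ gives

$$\sum_iT_i\le \mathrm{OPT}/(1-\varepsilon).$$

More than $\varepsilon r_i$ of the jobs $l\ge i$ have $c_l\le T_i$. By (1), their sum is at most $T_i\mathbf 1$. Each of them was a candidate at step $i$, and $t\mapsto(x+t)^q-x^q$ is superadditive for $x,t\ge0$. Averaging over these candidates, and writing $\mu=m^{1/q}$, we get

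$$\Phi_i^q-\Phi_{i-1}^q\le\frac{\|X_{i-1}+T_i\mathbf 1\|_q^q-\Phi_{i-1}^q}{\varepsilon r_i}\le\frac{(\Phi_{i-1}+\mu T_i)^q-\Phi_{i-1}^q}{\varepsilon r_i}.$$

Put

$$h=\frac q{\ln(1+\varepsilon^2q)},\qquad Z_i=\max\{\Phi_{i-1},\,h\mu T_i\}.$$

The sequence $Z_i$ is nondecreasing. The expression $(x+t)^q-x^q$ is nondecreasing in both variables, and $(1+1/h)^q\le1+\varepsilon^2q$. Hence

$$\Phi_i^q-\Phi_{i-1}^q\le \varepsilon qZ_i^q/r_i. \tag{3}$$

Bernoulli's inequality now gives $\Phi_i\le(1+\varepsilon/r_i)Z_i$. Consequently

$$Z_1=h\mu T_1,\qquad Z_{i+1}-Z_i\le\varepsilon Z_i/r_i+h\mu(T_{i+1}-T_i).$$

Multiplying these relations by $r_1$ and $r_{i+1}$ respectively and adding yields $\sum Z_i\le\varepsilon\sum Z_i+h\mu\sum T_i$. As $C_i\le\Phi_i\le(1+\varepsilon)Z_i$, we obtain

$$\sum_iZ_i\le\frac{h\mu}{(1-\varepsilon)^2}\,\mathrm{OPT},\qquad \mathrm{ALG}\le\frac{(1+\varepsilon)h\mu}{(1-\varepsilon)^2}\,\mathrm{OPT}. \tag{4}$$

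For large $m$, take $q=\ln m$ and $\varepsilon=1/\ln q$. Then $\mu=e$, and the last factor is $(e+o(1))\ln m/\ln\ln m$.

**Improving the exponent.** To replace $1/q$ by $1/(q+1)$, we show that a machine can become heavily loaded only through many jobs that are also late in the optimal schedule. Take $\varepsilon=1/2$, $K=m^{1/(q+1)}$ and $Y_i=KZ_i/\mu$. Since $Z_i^q=KY_i^q$, inequalities (3) and (4) give

$$\Phi_i^q-\Phi_{i-1}^q\le\frac{qKY_i^q}{2r_i},\qquad\sum_iY_i\le4hK\,\mathrm{OPT}. \tag{5}$$

*Claim.* For every $t>0$, $\ |\{i:C_i>3t\}|\le|\{i:Y_i>t\}|+Kb(t)/2$.

*Proof.* We may assume that there is a first index $j$ with $C_j>3t$. The left side then equals $r_j$. If $Y_j>t$, the claim follows because $Y_i$ is nondecreasing. So suppose $Y_j\le t$.

Choose $k$ with $X_j^k>3t$, and for $i\le j$ let

$$d_i=(X_i^k-t)^+-(X_{i-1}^k-t)^+ .$$

Then $\sum_{i\le j}d_i>2t$ and $d_i\le p_i^k$. Also $qt^{q-1}d_i\le\Phi_i^q-\Phi_{i-1}^q$, so (5) gives $d_i\le Kt/(2r_j)$. By (1), the jobs with $c_i\le t$ contribute at most $t$ to $\sum d_i$. At most $b(t)$ other jobs contribute the rest. Thus $t<b(t)Kt/(2r_j)$, that is, $r_j<Kb(t)/2$. ∎

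Integrating over $t$ gives $\mathrm{ALG}/3\le\sum Y_i+K\,\mathrm{OPT}/2$. Since $\ln(1+q/4)\ge\frac14\ln(1+q)$, we conclude that

$$\mathrm{ALG}\le(12h+\tfrac32)K\,\mathrm{OPT}\le50\,g(q,m)\,\mathrm{OPT}. \tag{6}$$

**Overlap of jobs.** The bound (6) deteriorates as $q\to\infty$. For large $q$ we use the *overlap* of two nonnegative vectors,

$$\eta(V,P)=\max_k\min\{V^k,P^k\}.$$

*Claim.* For every nonnegative vector $P$ and every set $B$ of jobs,

$$\sum_{i\in B}\eta(J_i,P)\le\sqrt{2\|P\|_1\,c(B)}. \tag{7}$$

*Proof.* Assign each $i\in B$ to a machine attaining $\eta(J_i,P)$. Let $B_k$ be the set assigned to machine $k$. Inequality (2), with $x_i=\eta(J_i,P)\le P^k$, gives $\sum_{i\in B_k}x_i\le\sqrt{2P^kc(B_k)}$. Add over $k$ and apply the Cauchy–Schwarz inequality. ∎

**The max-norm.** Let $q=\infty$. Fix a job $j$, and let $\Lambda_i=\|X_i+J_j\|_\infty$ for $0\le i<j$. This is the time at which $j$ would finish if it were placed directly after job $i$.

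Let $1\le i<j$, and let machine $k$ attain $\Lambda_i$. The greedy choice means that $C_i\le\Lambda_{i-1}$. Therefore

$$\Lambda_i\le\Lambda_{i-1}+p_i^k\qquad\text{and}\qquad\Lambda_i\le C_i+p_j^k\le\Lambda_{i-1}+p_j^k .$$

Thus $\Lambda_i-\Lambda_{i-1}\le\eta(J_i,J_j)$. Moreover $C_j=\Lambda_{j-1}$, and $\Lambda_l\le C_l+\eta(J_j,J_j)$ for $0\le l<j$. By (7), every interval $B=\{l+1,\dots,j\}$ satisfies

$$C_j-C_l\le\sum_{i\in B}\eta(J_i,J_j)\le\sqrt{2\|J_j\|_1\,c(B)}. \tag{8}$$

Let $\sigma_i=\min_{l\ge i}\|J_l\|_1$, a nondecreasing sequence. For each integer $u$, let

$$B_u=\{i:2^u<\sigma_i\le2^{u+1}\},\qquad \nu_u=|\{i:\sigma_i>2^u\}|.$$

Each $B_u$ is an interval, and $r_i\le\nu_u$ for $i\in B_u$. The last job $j$ of a nonempty $B_u$ has $\|J_j\|_1=\sigma_j$, because either $j=n$ or $\sigma_j<\sigma_{j+1}$. Hence (8) gives

$$\mathrm{ALG}=\sum_ir_i(C_i-C_{i-1})\le\sum_u\nu_u\sqrt{2^{u+2}c(B_u)}\le2\Big(\mathrm{OPT}\sum_u2^u\nu_u^2\Big)^{1/2}.$$

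Let $\nu(t)$ count the jobs with $\|J_i\|_1>t$. It is at least $\nu_u$ for $t\le2^u$, so

$$\sum_u2^{u-1}\nu_u^2\le\int_0^\infty\nu(t)^2\,dt=\sum_{i,l}\min\{\|J_i\|_1,\|J_l\|_1\}\le2m\,\mathrm{OPT}.$$

The last step holds because $mc_l$ is at least the total work of $l$ and its predecessors in the optimal schedule. Therefore

$$\mathrm{ALG}\le4\sqrt m\,\mathrm{OPT}\qquad(q=\infty). \tag{9}$$

**Large finite norms.** Let $100\ln m\le q<\infty$. For each integer $u$, put $W_u=\{i:2^u<\Phi_i\le2^{u+1}\}$ and $n_u=|W_u|$.

*Claim.* For every $u$,

$$n_u2^u\le\tfrac12\,n_{u-1}2^{u-1}+34\sqrt m\,\big(c(W_{u-1})+c(W_u)\big). \tag{10}$$

*Proof.* We may assume $n_{u-1}<4n_u$, since otherwise the first term suffices. Let $M=2^{u-1}$ and $T=2c(W_u)/n_u$. If $T>M/4$, then $n_u2^u<16c(W_u)$ and we are done. So let $T\le M/4$.

At least half the jobs of $W_u$ have $c_i\le T$. By (1), one of them has a vector $P$ with

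$$\|P\|_1\le2mT/n_u,\qquad\|P\|_\infty\le M/4. \tag{11}$$

Let $j$ be the first job of $W_u$, and write $W_{u-1}=\{l+1,\dots,j-1\}$, with $l=j-1$ if this set is empty. Then $\Phi_l\le M$, $\Phi_j>2M$ and $j-l\le4n_u$. Define

$$\varphi(t)=q\max\{t,M\}^{q-1},\qquad H_i=\sum_k\int_0^{P^k}\varphi(X_i^k+t)\,dt .$$

The job $P$ is a candidate at every step $i\le j$, so

$$\Phi_i^q-\Phi_{i-1}^q\le\|X_{i-1}+P\|_q^q-\Phi_{i-1}^q\le H_{i-1}. \tag{12}$$

We next show that $H_i$ grows only through overlap with $P$. Fix $i\in W_{u-1}$. Let $\eta=\eta(J_i,P)\le M/4$ and $\gamma=e^{2q\eta/M}-1$. For $t\ge0$ and $0\le d\le\eta$,

$$\varphi(t+d)-\varphi(t)\le\gamma\,qt^{q-1}\le\gamma\,\varphi(t). \tag{13}$$

Indeed, the left side vanishes for $t\le M/2$. For $t>M/2$ it is at most $qt^{q-1}((1+2\eta/M)^{q-1}-1)$.

With $x=X_{i-1}^k$, the contribution of machine $k$ to $H_i-H_{i-1}$ can be written in two ways:

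$$\int_0^{P^k}\big(\varphi(x+p_i^k+t)-\varphi(x+t)\big)dt=\int_0^{p_i^k}\big(\varphi(x+P^k+t)-\varphi(x+t)\big)dt .$$

If $p_i^k\le\eta$, then (13) bounds the first form by $\gamma\int_0^{P^k}\varphi(x+t)\,dt$. Otherwise $P^k\le\eta$, and (13) bounds the second form by $\gamma((x+p_i^k)^q-x^q)$. Adding over $k$ and using (12), we get

$$H_i\le(1+2\gamma)H_{i-1}\le e^{4q\eta/M}H_{i-1}.$$

Let $E=\sum_{i\in W_{u-1}}\eta(J_i,P)$. We have $H_l\le q\|P\|_1(5M/4)^{q-1}$. Adding (12) over $l<i\le j$ and using (11) gives

$$\tfrac12(2M)^q\le\Phi_j^q-\Phi_l^q\le4n_uH_l\,e^{4qE/M}\le2qm(5M/4)^q e^{4qE/M}.$$

Since $q\ge100\ln m>69$, we have $\ln(4qm)/q<0.1$. Hence $4E/M\ge\ln(8/5)-0.1>1/3$. By (7) and (11),

$$n_u2^u=2n_uM\le24\,n_uE\le24\sqrt{8m\,c(W_u)\,c(W_{u-1})}.$$

This implies (10), as $12\sqrt8<34$. ∎

Adding (10) over $u$ gives $\sum_un_u2^u\le136\sqrt m\,\mathrm{OPT}$. Therefore

$$\mathrm{ALG}\le272\sqrt m\,\mathrm{OPT}\qquad(100\ln m\le q<\infty). \tag{14}$$

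For smaller $q$, the bound (6) is already $O(\sqrt m)$. Indeed, $g\le2\sqrt m$ for $q\le2$, and $g\le100\,m^{1/3}\ln m$ for $2<q<100\ln m$. Thus (6), (9) and (14) bound the ratio by $O(\min\{\sqrt m,g\})$ for all $q$.

**Worst-case examples.** For $q=\infty$ we use the familiar example behind the lower bound $\sqrt m$. Take $L$ copies of $(1-\varepsilon)\mathbf 1$ and $N$ copies of each $e_k$. The greedy ordering starts with the $L$ wide jobs, and costs at least

$$(1-\varepsilon)(L^2/2+mNL)+mN^2/2 .$$

Scheduling the unit vectors first, in $N$ rounds, costs at most $mN(N+1)/2+NL+L(L+1)/2$. The quotient tends to $\sqrt m$ as $N\to\infty$, $L/N\to\sqrt m$ and $\varepsilon\to0$.

For $q<\infty$, put

$$z=\max\Big\{1,\ \min\Big\{\frac{\sqrt m}2,\ \frac q{20\ln(q+1)}\Big\}\Big\},\qquad R=\frac z4\,m^{1/(q+1)} .$$

Then $z\le\min\{q,\sqrt m,4R\}$ and $R\le m$. The instance has three kinds of jobs:

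- the *unit* jobs $e_2,\dots,e_m$;
- if $z>1$, a set of $\lceil m/z\rceil$ *floor* jobs $\delta_1(e_2+\dots+e_m)$, where $\delta_1=(z-1)/\lceil m/z\rceil\le z^2/m\le1/4$;
- a set of $\lceil m/R\rceil$ *spike* jobs $\delta_2e_1$, where $\delta_2=R/\lceil m/R\rceil\le R^2/m$.

*Claim.* The $q$-norm greedy ordering puts the unit jobs last.

*Proof.* Suppose that no unit job has been chosen yet. Machines $2,\dots,m$ then have a common load $x\le z-1$. We compare the increases in the $q$-th power of the norm.

First suppose that a floor job remains. Then $1<z\le q/(20\ln(q+1))$, which forces $q\ge2$. A floor job causes an increase of at most

$$m\delta_1q(x+\delta_1)^{q-1}\le z^2q(x+\delta_1)^{q-1}.$$

By convexity of $t^{q-1}$, a unit job causes an increase of at least $q(x+\frac12)^{q-1}$. This is strictly larger, because

$$\Big(\frac{x+1/2}{x+\delta_1}\Big)^{q-1}\ge\Big(1+\frac1{4z}\Big)^{q-1}\ge e^{q/(10z)}\ge(q+1)^2>z^2 .$$

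Now suppose that no floor job remains, so that $x=z-1$. A unit job causes an increase of $z^q-(z-1)^q\ge z^{q-1}$. A remaining spike job causes an increase of at most

$$q\delta_2R^{q-1}\le\frac{qR^{q+1}}m=\frac{qz^{q+1}}{4^{q+1}}\le\frac{q^3}{4^{q+1}}\,z^{q-1}<z^{q-1}.$$

So a unit job is never chosen while another job remains. ∎

It follows that $\mathrm{ALG}\ge(m-1)R$. The order unit, floor, spike costs at most

$$(m-1)+\lceil m/z\rceil z+\lceil m/R\rceil\max\{R,z\}\le11m .$$

The ratio is therefore at least $R/22\ge\min\{\sqrt m,g\}/1760$. This completes the proof of the following result.

**Theorem 1.** *For $m\ge2$ and $1\le q\le\infty$, the ratio of the $q$-norm greedy ordering for total completion time is*

$$\Theta\big(\min\{\sqrt m,\ g(q,m)\}\big),$$

*with constants independent of $q$ and $m$. In particular, it is $\Theta(m^{1/(q+1)})$ for each fixed finite $q$. It lies between $\sqrt m$ and $4\sqrt m$ for $q=\infty$. For $q=\ln m$, it is at most $(e+o(1))\ln m/\ln\ln m$ as $m\to\infty$.*

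### 2.2 Arbitrary greedy rules

One may hope to do better with a score that is not a $q$-norm. Define a *greedy rule* as a strategy that repeatedly appends an unscheduled job of smallest score. The score may be any real function of $n$, $m$, the candidate's vector, and the sequence of vectors already scheduled. It may not depend on the other unscheduled jobs.

For large $m$, let $D$ be the largest integer such that $N^D\le m$, where $N=D^2\lceil\ln D\rceil$. Then $D=(\frac12+o(1))\ln m/\ln\ln m$. Label $N^D$ of the machines by the words of length $D$ over an alphabet of $N$ letters. For a position $t$ and a letter $v$, let $U_{t,v}$ be the vector that equals 1 on the machines whose word has $v$ in position $t$, and 0 elsewhere.

Fix a greedy rule, and set $n=D-1+N$. We select $D-1$ vectors one at a time. At each step, we consider all $U_{t,v}$ whose position $t$ has not yet been used. Among them we select one of smallest score, given the vectors selected so far. At the end, one position $t^*$ is unused. The instance consists of the selected vectors and the $N$ vectors $U_{t^*,v}$.

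On this instance the rule can begin with the selected vectors, in order, because each had smallest score in a set containing all the remaining jobs. Any $D$ vectors with distinct positions share a machine. Thus each of the last $N$ jobs finishes at time $D$, and $\mathrm{ALG}\ge ND$.

The vectors $U_{t^*,v}$ have disjoint supports, so placing them first costs at most $N+D^2$. The quotient is $(1-o(1))D$.

**Theorem 2.** *Every deterministic greedy rule has ratio at least $(\frac12-o(1))\ln m/\ln\ln m$. Hence the $(\ln m)$-norm greedy ordering is within a factor $2e+o(1)$ of the best such rule.*

### 2.3 Static orderings and the combination-norm

Let $\rho=\rho_m=(1+\sqrt{4m-3})/2$, so that $\rho(\rho-1)=m-1$. If a nonnegative vector $Y$ has sum $S$ and has a coordinate equal to $x$, then

$$\rho\|Y\|_2^2\ \ge\ \rho x^2+\frac{\rho(S-x)^2}{m-1}=x^2+(\rho-1)x^2+\frac{(S-x)^2}{\rho-1}\ \ge\ 2xS-x^2. \tag{15}$$

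Put $a_i=\|J_i\|_\infty$, and give each job any *size* $s_i$ with $a_i\le s_i\le\|J_i\|_1$. Every $q$-norm and every combination-norm is such a size. Here we can also allow weights $w_i>0$. The jobs are sorted by nondecreasing $s_i/w_i$, and the $c_i$ refer to a schedule that minimizes total weighted completion time.

Fix $j$, and write $S_i=s_1+\dots+s_i$, $S=S_j$ and $x=C_j\le S$. For $i\le j$ we have $C_i\le S_{i-1}+a_i$ and $C_i\le x$. Hence, for $0\le\theta\le1$,

$$C_i-(1-\theta)a_i\le\min\{S_{i-1}+\theta s_i,\ x\}.$$

Integrate over $\theta$, multiply by $2s_i$, and add over $i\le j$. The right side becomes $2\int_0^S\min\{t,x\}\,dt$, and we obtain

$$2\sum_{i\le j}s_iC_i\le2xS-x^2+\sum_{i\le j}s_ia_i. \tag{16}$$

*Claim.* The optimal completion times satisfy

$$2\rho\sum_{i\le j}s_ic_i\ge2xS-x^2+\sum_{i\le j}s_ia_i. \tag{17}$$

*Proof.* Choose a machine $k$ with $X_j^k=x$. For each $i\le j$, build a vector $0\le V_i\le J_i$ with sum $s_i$ as follows. First take all of component $k$. Then take as much as possible from a largest component of $J_i$, and finally take whatever is still needed from the others.

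We check that $\rho\langle V_i,J_i\rangle\ge s_ia_i$. If $V_i$ has a coordinate equal to $a_i$, then (15) gives

$$\rho\langle V_i,J_i\rangle\ge\rho\|V_i\|_2^2\ge2a_is_i-a_i^2\ge s_ia_i .$$

Otherwise $V_i$ consists of $p=p_i^k$ on machine $k$ and $s_i-p$ on a machine where $J_i$ equals $a_i$. Then

$$\langle V_i,J_i\rangle=p^2+(s_i-p)a_i\ge s_ia_i-a_i^2/4\ge\tfrac34s_ia_i ,$$

which suffices because $\rho>4/3$.

Applying (2) to the coordinates of the $V_i$, and adding over all machines, gives

$$2\sum_{i\le j}s_ic_i\ge\Big\|\sum_{i\le j}V_i\Big\|_2^2+\sum_{i\le j}\langle V_i,J_i\rangle .$$

The vector $\sum_{i\le j}V_i$ has sum $S$ and $k$-th coordinate $x$. So (15) completes the proof. ∎

By (16) and (17), $\sum_{i\le j}s_iC_i\le\rho\sum_{i\le j}s_ic_i$ for every $j$. Put $\lambda_j=w_j/s_j$ and $\lambda_{n+1}=0$. Multiplying the $j$-th inequality by $\lambda_j-\lambda_{j+1}\ge0$ and adding gives

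$$\sum_iw_iC_i\le\rho\sum_iw_ic_i. \tag{18}$$

**Worst-case example.** Consider any static ordering, with unit weights. After renaming the machines, $e_1$ has the smallest key among $e_1,\dots,e_m$. Take $L$ copies of $e_1$ and $N$ copies of each other unit vector. With the copies of $e_1$ first, the cost is at least $L^2/2+(m-1)NL$.

Scheduling in rounds, with one copy of each remaining type per round, costs $L(L+1)/2+(m-1)N(N+1)/2$. As $N\to\infty$ and $L/N\to\rho$, the quotient tends to

$$\frac{\rho^2+2(m-1)\rho}{\rho^2+m-1}=\rho .$$

When the key is a norm, shrinking $e_1$ slightly makes the example independent of how ties are broken.

**Theorem 3.** *Sorting by any function that lies between the max-norm and the sum-norm has ratio exactly $(1+\sqrt{4m-3})/2$. This includes every static $q$-norm ordering and every combination-norm ordering. The same ratio holds for weighted completion time when sizes are divided by weights. No static ordering has a smaller ratio.*

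For $m=2$ this is the constant of (Ahmadi et al., 2005). For every $m\ge2$ it is less than $\min\{m,\sqrt m+\frac12\}$.

## 3 Tight ratios for the stochastic problem

Now let $J_1,\dots,J_n$ be nonnegative random vectors with an arbitrary joint distribution and $0<\mathrm E\|J_i\|_1<\infty$. As in (Patkar et al., 2005), one permutation is fixed in advance, and its cost is the expectation of the objective in Section 1.1. We compare with the best such permutation, and again allow weights. Redefine

$$s_i=\mathrm E\|J_i\|_1,\qquad a_i=\mathrm E\|J_i\|_\infty,\qquad C_i=\mathrm E\|X_i\|_\infty ,$$

and let $c_i$ be the expected completion time of job $i$ under an optimal permutation. The strategy sorts by $s_i/w_i$, so it needs only the mean processing times.

### 3.1 Analysis based on sorted loads

The proof of (16) applies unchanged. The proof of (17) does not, because the most loaded machine now depends on the scenario. We replace (2) by an inequality for the sorted load vector.

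Let $Y^\downarrow$ denote $Y$ with its coordinates in nonincreasing order. With $\pi$ ranging over the permutations of the machines, define

$$[Y,Y']=\max_\pi\sum_kY^k\,Y'^{\,\pi(k)}=\langle Y^\downarrow,Y'^\downarrow\rangle .$$

*Claim.* For nonnegative vectors, $[U+V,\,U'+V']\ge[U,U']+[V,V']$.

*Proof.* Fix $G=U+V$ and $G'=U'+V'$, and let $\pi$ and $\tau$ attain the two maxima on the right. The right side equals

$$\sum_kU^k\,U'^{\,\pi(k)}+\sum_k(G-U)^k\,(G'-U')^{\tau(k)} .$$

This is affine in each coordinate of $U$ and $U'$ separately. So its maximum over the box $0\le U\le G$, $0\le U'\le G'$ is attained at a vertex.

At a vertex, $U$ agrees with $G$ on a set $A$ and vanishes elsewhere. Likewise $U'$ agrees with $G'$ on a set $A'$ and vanishes elsewhere. The first sum then matches coordinates in $A$ with coordinates in $A'$. The second matches coordinates outside $A$ with coordinates outside $A'$. Together they form a partial matching, whose value is at most $[G,G']$. ∎

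Let $X,P,X',P'$ be nonnegative, and put $M=\|X+P\|_\infty$ and $M'=\|X'+P'\|_\infty$. Apply the claim to $U=M\mathbf 1-X-P$, $V=P$ and their primed versions. For nonnegative $Y,Y'$ we have the identity

$$[M\mathbf 1-Y,\ M'\mathbf 1-Y']=mMM'-M\|Y'\|_1-M'\|Y\|_1+[Y,Y'] .$$

With it, the claim becomes

$$[X+P,X'+P']-[X,X']+[P,P']\le M\|P'\|_1+M'\|P\|_1 .$$

Now let $(X,P)$ be random, and let $(X',P')$ be an independent copy. Write $Q(Y)=\|\mathrm E\,Y^\downarrow\|_2^2$. Since $\mathrm E[Y,Y']=Q(Y)$ for independent copies, taking expectations gives

$$Q(X+P)-Q(X)+Q(P)\le2\,\mathrm E\|P\|_1\cdot\mathrm E\|X+P\|_\infty. \tag{19}$$

No independence between $X$ and $P$ has been used.

List the jobs $1,\dots,j$ in the optimal order. Apply (19) with $P=J_i$, and with $X$ the sum of the jobs before $i$ in this list. Then $\mathrm E\|X+P\|_\infty\le c_i$, and the sum over $i$ telescopes to

$$2\sum_{i\le j}s_ic_i\ge Q(X_j)+\sum_{i\le j}Q(J_i).$$

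The vector $\mathrm E\,X_j^\downarrow$ has sum $S$ and first coordinate $x=C_j$. The vector $\mathrm E\,J_i^\downarrow$ has sum $s_i$ and first coordinate $a_i$. By (15),

$$\rho\,Q(X_j)\ge2xS-x^2,\qquad\rho\,Q(J_i)\ge2a_is_i-a_i^2\ge s_ia_i .$$

This proves (17) in the stochastic setting, and (18) follows as before.

### 3.2 A lower bound for unknown correlations

Consider any deterministic algorithm, with unlimited running time, that is told the distribution of each job vector but not the joint distribution. Give it $L+(m-1)N$ jobs of unit weight, each uniformly distributed on $\{e_1,\dots,e_m\}$.

Whatever order it returns, couple the jobs as follows. Choose a machine $\kappa$ uniformly at random, and let the first $L$ jobs equal $e_\kappa$. Split the others into $m-1$ groups of $N$ jobs, equal to $e_{\kappa+1},\dots,e_{\kappa+m-1}$ respectively, with indices modulo $m$.

Every job has the announced distribution. Each scenario is the example of Section 2.3 with the machines renamed, and the same schedule in rounds serves all the scenarios. The ratio is therefore at least $\rho$.

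**Theorem 4.** *For random jobs with finite means and an arbitrary joint distribution, sort by expected total work divided by weight. The expected weighted completion time is at most $(1+\sqrt{4m-3})/2$ times that of the best fixed permutation. No deterministic algorithm that chooses a permutation from the distributions of the individual jobs has a smaller ratio, even for unit weights and $m$ equally likely scenarios.*

## 4 Summary

Each strategy below previously had the guarantee $m$.

| Strategy | Ratio |
|---|---|
| Static $q$-norm or combination-norm | exactly $(1+\sqrt{4m-3})/2$ |
| $q$-norm greedy, $q$ fixed and finite | $\Theta(m^{1/(q+1)})$ |
| $q$-norm greedy, $q=\ln m$ | $\Theta(\ln m/\ln\ln m)$ |
| Max-norm greedy | between $\sqrt m$ and $4\sqrt m$ |
| Expected sum-norm, random jobs, against fixed orders | exactly $(1+\sqrt{4m-3})/2$ |

In the worst case, nothing is gained by tuning the key of a static ordering. A greedy ordering gains a great deal from the norm of order $\ln m$, and no other deterministic greedy rule improves on it by more than a constant factor.

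Theorems 1 and 2 concern deterministic jobs with unit weights. We have not determined the corresponding ratios for weighted or random jobs. The exact constant for the max-norm greedy ordering also remains open, as does the question of whether a randomized greedy rule can achieve a constant ratio.

## Bibliography

R. Ahmadi, U. Bagchi, and T. A. Roemer. Coordinated scheduling of customer orders for quick response. *Naval Research Logistics*, 52:493–512, 2005.

B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter. Load balancing in the $L_p$ norm. In *Proc. IEEE Symp. on Foundations of Computer Science*, 1995.

M. Blue, S. Im, and A. Lindermayr. Tight worst-case completion-time bounds for Dominant Resource Fairness. arXiv:2611.07905, 2026.

A. Borodin, M. N. Nielsen, and C. Rackoff. (Incremental) priority algorithms. *Algorithmica*, 37:295–326, 2003.

U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40:219–234, 2004.

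S. Im, N. Kell, J. Kulkarni, and D. Panigrahi. Tight bounds for online vector scheduling. In *Proc. IEEE Symp. on Foundations of Computer Science*, 2015.

J. Y.-T. Leung, H. Li, and M. Pinedo. Order scheduling in an environment with dedicated resources in parallel. *Journal of Scheduling*, 8:355–386, 2005.

M. Mastrolilli, M. Queyranne, A. S. Schulz, O. Svensson, and N. A. Uhan. Minimizing the sum of weighted completion times in a concurrent open shop. *Operations Research Letters*, 38:390–395, 2010.

R. Murray, S. Khuller, and M. Chao. Scheduling distributed clusters of parallel machines: Primal-dual and LP-based approximation algorithms. arXiv:1610.09058, 2016.

S. Patkar, C. A. Poojari, and J. Porwal. An investigation into approximate solutions for deterministic and stochastic multi-dimensional sequencing. Technical Report CTR/41/05, CARISMA, Brunel University, 2005.

M. Queyranne. Structure of a simple scheduling polyhedron. *Mathematical Programming*, 58:263–285, 1993.

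S. Sachdeva and R. Saket. Optimal inapproximability for scheduling problems via structural hardness for hypergraph vertex cover. In *Proc. IEEE Conf. on Computational Complexity*, 2013.

G. Wang and T. C. E. Cheng. Customer order scheduling to minimize total weighted completion time. *Omega*, 35:623–626, 2007.
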